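# The Bayesian Price of Stability of Cardinal Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cardinal auction for up to $m$ copies of a good, each bidder states a bid and a cap on the number of copies sold. Gupte, Krushevskaja and Muthukrishnan analyzed the auction based on the minimum pay property (MPP) under complete information, assuming that losers bid their values. They proved that it keeps at least half the efficiency of VCG, gave an example where it earns half the revenue, and left the Bayesian case open. We show that there no constant factor is possible, even in the *best* equilibrium and with independent types. We consider exact Bayes–Nash equilibria in which nobody overbids, caps are reported truthfully, and bidders with cap 1 bid their values. Ties go to the larger allocation.

- (a) Every equilibrium can lose a factor $\Omega(m)$ in efficiency. This is tight, since no equilibrium loses more than $4m$.
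- (b) With three bidders and two copies, the unique equilibrium can earn an arbitrarily small fraction of the revenue of VCG.

## 1 Introduction

A seller has up to $m$ copies of a good, and each buyer wants a copy only if not too many are sold. The seller must then choose between a few buyers who demand exclusivity and a crowd of buyers who do not. The crowd wins only if its bids add up to enough, and each of its members would like the others to do the bidding.

A crowd can of course fail to coordinate. Existing analyses set such failures aside by selecting among equilibria. We ask whether there is still a good equilibrium to select when types are private. We show that there may be none, and we determine the worst possible loss up to a constant factor.

## 2 Model

Bidder $i$ has a *type* $(v_i,k_i)$, consisting of a value $v_i\ge0$ and a *cap* $k_i\in\{1,\dots,m\}$. If she wins a copy at price $p_i$, her utility is $v_i-p_i$ when at most $k_i$ copies are sold, and $-\infty$ otherwise. Losers have utility $0$. Types are drawn from a commonly known prior, and each bidder sees only her own.

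**Motivating scenario.** Advertisers who accept a crowded web page compete with advertisers who want the page almost to themselves. The first group rarely knows how much the second will offer for a given impression.

### 2.1 Auctions

Bidder $i$ submits $(b_i,l_i)$ with $b_i\ge0$ and $l_i\in\{1,\dots,m\}$. A set $S$ is *feasible* if $|S|\le l_i$ for all $i\in S$. Its *total* is $b(S)=\sum_{i\in S}b_i$.

**VCG.** This auction is truthful and chooses a feasible set of largest value. We write $\mathrm{OPT}$ for the expectation of that value.

**MPP** [Mut09, GKM12]. This auction chooses a feasible set $\mathcal A$ of largest total. Ties go to the larger set and then follow a fixed order. Winners are ranked by bid, with a fixed order for equal bids. Each winner pays the least she could have bid while keeping both the allocation and her rank:

$$p_i=\max\{\theta_i,\nu_i\},\qquad \theta_i=\max_{S\not\ni i}b(S)-\max_{S\ni i}b(S\setminus\{i\}).$$

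Both maxima are over feasible sets. We call $\theta_i$ her *threshold*. The number $\nu_i$ is the bid of the next winner in the ranking, or $0$ if she is last.

In the notation of [GKM12], we take the runner-up allocation in $i$'s price to be the best one that omits $i$. This is what the minimum pay property requires. It makes MPP without caps the Generalized Second Price (GSP) auction with equal click-through rates.

#### 2.1.1 Analysis of Auctions

A bid is *admissible* if $b_i\le v_i$ and $l_i=k_i$, and if moreover $b_i=v_i$ when $k_i=1$. In particular, our bidders are *conservative* in the sense of [GKM12]. Lemma 3.2 shows that other bids never help.

An *equilibrium* is a profile of possibly mixed admissible strategies in which, almost surely, each bid maximizes the bidder's expected utility given her type. Its *efficiency* $\mathcal E$ is the expected total value of the winners. The *price of anarchy* is $\mathrm{OPT}/\mathcal E$ for the worst equilibrium. The *price of stability* is the same ratio for the best one.

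### 2.2 Our Results

- *(Efficiency)* Over priors with independent types that have an equilibrium, the worst-case price of stability of MPP is $\Theta(m)$ (Theorem 4.1). The lower bound is asymptotic in $m$ and uses $m^3+6$ bidders. The upper bound of $4m$ holds for every equilibrium, even with correlated types.

- *(Revenue)* For every $\eta\in(0,1)$ there is an instance with three bidders and two copies in which VCG earns at least $2(1-\eta)$, while the unique equilibrium of MPP earns at most $\eta$ (Theorem 5.1). Only one value is uncertain, and it is fixed except on an event of probability $\eta$.

For comparison, take complete information, conservative bidders and losers who bid their values. Then [GKM12] show that MPP is fully efficient and earns at least as much as VCG.

Free riding against a passive rival gives a loss of order $m/\log m$ (Example 4.1). The main work is to reach the tight bound. We use the rank component $\nu_i$ of the price to build a rival who reacts to the crowd. If the crowd bids anything noticeable, she prefers to withdraw, and then the crowd has no reason to bid. So in every equilibrium she almost always stays and the crowd bids almost nothing.

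### 2.3 Related Work

Cardinal auctions were introduced in [Mut09]. The closest work is [GKM12], which proves a tight price of anarchy of $2$ under complete information, allowing overbidding, and proposes the Bayesian case for study. Following [GS10], it assumes that losers bid their values, after noting that otherwise the *worst* equilibrium can be very bad. Our bounds apply to the best equilibrium, so no rule for selecting among equilibria avoids them. We know of no earlier lower bound on the price of stability of MPP.

For GSP the Bayesian price of anarchy is at most $2.927$ [CKK+15]. A constant bound also holds for GSP prices with a greedy allocation of rich ads [ABM+22]. Pay-your-bid auctions that maximize the sum of bids can have a linear price of anarchy when bidders are complements [DK15, HHT23]; those results again concern the worst equilibrium. Lower bounds for the best equilibrium include a tight constant for the first price auction [JL23] and a polynomial one for simultaneous first price auctions [HKMN11].

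Free riding under private information is a classical obstacle to providing public goods [MP90]. In package auctions it is known as the threshold problem [GL16, AB20]. Example 4.1 is an elementary instance of it.

We borrow two standard arguments. The upper bound uses the half-value deviation of [LPL11]. The uniqueness proof in Section 5 follows the support arguments for all-pay auctions [BKV96].

## 3 Preliminary Observations

**Lemma 3.1.** *Fix $l_i$ and the other bids. Bidder $i$ wins if $b_i>\theta_i$, loses if $b_i<\theta_i$, and never pays more than $b_i$. If she wins with $b$ and raises her bid to $b'$, the allocation stays the same and her price does not fall. Her price changes only if another winner's bid lies in $[b,b']$.*

*Proof.* Changing $b_i$ shifts the totals of all sets containing $i$ equally. It does not affect the other totals or $\theta_i$. The claims now follow from the definition of $p_i$. ∎

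**Lemma 3.2.** *For every bid there is an admissible bid that does at least as well against all bids of the others.*

*Proof.* First lower a bid $b_i>v_i$ to $v_i$. By Lemma 3.1 this gives up only wins at a price of at least $v_i$, and it raises no price.

Next replace $l_i$ by $k_i$. After this change her utility is nonnegative. If $l_i>k_i$, every win in a set of size at most $k_i$ is kept at the same price.

Suppose $l_i<k_i$ and she won in $\mathcal A$. She now wins in some $\mathcal A'$, with a threshold that is no larger. If $\mathcal A'\ne\mathcal A$, then $|\mathcal A'|>|\mathcal A|$. Let $j$ follow $i$ in the ranking of $\mathcal A'$, if anyone does. Either $j\in\mathcal A$, or replacing $i$ by $j$ in $\mathcal A$ gives a feasible set. In both cases her old price was at least $b_j$. So her price does not rise.

Finally, a winner with cap $1$ pays $\theta_i$, so bidding her value is optimal. ∎

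An equilibrium is therefore also stable against inadmissible deviations.

## 4 Efficiency Analyses

We begin with free riding against a passive rival.

**Example 4.1.** There are $m\ge2$ bidders of known type $(1,m)$. One more bidder has cap $1$ and a value with distribution function $F(x)=\min\{1,e^{(x-1)^+/2}/m\}$ for $x\ge0$. Zero bids by the first $m$ bidders form an equilibrium, in which they win with probability $1/m$.

In any equilibrium, let $R$ be the sum of their bids. Given their bids, they win with probability $F(R)$ and then pay at least $R-1$ in total. Bidder $j$ could instead bid $0$ and win for free with probability $F(R-b_j)\ge(1-b_j/2)F(R)$. Summing the equilibrium conditions gives $\mathbb E[(R-2)F(R)]\le0$.

Since $(r-3)F(r)\ge-3F(3)$ for all $r\ge0$, we get $\mathbb E F(R)\le3F(3)\le3e/m$. Hence $\mathcal E\le10+2\ln m$, whereas $\mathrm{OPT}\ge m$. □

The logarithm is the rival's own value. Her distribution function has to climb slowly from $1/m$ to $1$. In our main construction all values are bounded by a constant.

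**Theorem 4.1.** *There is a constant $c>0$ such that, for all sufficiently large $m$, there is a prior with independent types for which MPP has an equilibrium and every equilibrium satisfies $\mathrm{OPT}\ge cm\,\mathcal E$. This is tight: for every prior, every equilibrium satisfies $\mathrm{OPT}\le4m\,\mathcal E$.*

**The instance.** Let $s$ be a sufficiently large absolute constant, and take $m$ large in terms of $s$. Put

$$u=s^2,\qquad \epsilon=1/m,\qquad q=e^{-9900s}.$$

An *absent* bidder has type $(0,1)$. The following types are drawn independently.

| Bidder | Cap | Value |
|---|---|---|
| $m^3$ *small* bidders | $m$ | $1$ with probability $1/(2m^2)$; otherwise absent |
| $W_1$ | $m$ | $41u$ (*strong*) with probability $3/4$; otherwise $7u$ (*weak*) |
| $W_2$ | $m$ | $26u$ |
| $W_3$ | $m$ | uniform on $[9u,11u]$ |
| $Z$ | $2$ | $z=39u+\epsilon$ |
| $Y$ | $4$ | uniform on $[200u,201u]$ with probability $1/2$; otherwise absent |
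| $X$ | $1$ | distribution function $F$ |

Here $F(x)=q$ on $[0,100u]$, $F(x)=qe^{(x-100u)/s}$ on $[100u,10^4u]$, and $F(x)=1$ beyond. Thus

$$F(r)-F(r-b)\le \tfrac bs F(r)\qquad(0\le b\le r).\tag{1}$$

Fix an equilibrium. Denote the bids of $X,Y,Z,W_i$ by $x,y,b_Z,w_i$, and let $\Sigma=w_1+w_2+w_3$. The index $j$ ranges over small bidders. Put

$$R=\sum_jb_j,\qquad R'=R-\max_jb_j,\qquad \mu=\mathbb ER.$$

The $b_j$ are independent and lie in $[0,1]$, so $\operatorname{Var}R\le\mu$. Let $\pi_j$ be the bid of the small bidder ranked just below $j$ among the small bidders, or $0$ if there is none. Then $\sum_j\pi_j=R'$.

A bid of $Z$ is *low* if it is at most $26u$, and *high* otherwise. Let $\lambda$ be the probability that she bids low.

The *crowd* $\mathcal C$ consists of $W_1,W_2,W_3$ and all present small bidders. It is feasible unless more than $m-3$ small bidders are present, an event we call *overflow*. On average $m/2$ are present, so overflow has probability $e^{-\Omega(m)}$. We write $\omega$ for any error term of size $e^{-\Omega(m)}$, with constants depending only on $s$. Such terms absorb polynomial factors and square roots.

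**The idea.** Suppose the $W_i$ bid their values and $R$ is small. When $W_1$ is strong, $Z$ needs a high bid to win, and she gains about $3u+\epsilon-R$. When $W_1$ is weak, a low bid suffices. A high bid then ranks her above $W_2$ and costs her about $9u-R$ more.

On balance a high bid gains $\frac34\epsilon-\frac12R$. So $Z$ withdraws once $\mu$ exceeds order $1/m$. Bidders $X$ and $Y$ are there to force the $W_i$ to bid their values, or nearly so, in every equilibrium.

**Lemma 4.1.** $\mu<2000u$.

*Proof.* Suppose not. Choose a median $\delta\in(0,1]$ such that

$$R^+=\sum_jb_j\mathbf 1[b_j\ge\delta]\quad\text{and}\quad R^-=\sum_jb_j\mathbf 1[b_j\le\delta]$$

both have mean at least $\mu/2$. Consider the deviation in which $j$ bids $0$ whenever she would have bid at least $\delta$. We bound her gain for fixed bids of everyone but $X$, assuming no overflow. A feasible set containing $Y$ or $Z$ has total at most $280u$.

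If $R-b_j\ge300u$, then $\mathcal C$ is the best set without $X$, both before and after the deviation. Her utility goes from at most $(1-\pi_j)F(\Sigma+R)$ to $F(\Sigma+R-b_j)$.

Otherwise $\Sigma+R<400u$, and she wins with probability at most $F(400u)$. By (1), in both cases her gain is at least

$$(\pi_j-b_j/s)F(\Sigma+R)-2F(400u)\,\mathbf 1[R-b_j<300u].\tag{2}$$

Sum (2) over the $j$ with $b_j\ge\delta$ and take expectations. Their $\pi_j$ sum to at least $R^+-1$, so the first terms contribute at least $\mathbb E[(R^+/2-1)F(\Sigma+R)]$. Harris's inequality [Har60] says that bounded nondecreasing functions of independent variables are nonnegatively correlated. Also $\Pr[R\ge400u]\ge1/2$ by Chebyshev's inequality. So this contribution is at least $(\mu/4-1)F(400u)/2$.

For the second terms, $R-b_j$ is independent of $b_j$. It is at least the contribution of the other bidders to $R^-$, which has mean at least $\mu/2-1$ and variance at most $\delta\mu$. Hence $\Pr[R-b_j<300u]\le16\delta/\mu$. The expected number of $j$ with $b_j\ge\delta$ is at most $\mu/\delta$. So the second terms cost at most $32F(400u)$.

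The expected gains therefore sum to at least $(\mu/8-33)F(400u)-\omega>0$. This contradicts equilibrium. ∎

**Lemma 4.2.** *Almost surely $Y$, $W_1$ and $W_3$ bid their values, and $w_2\ge26u-\sqrt\lambda$.*

*Proof.* **Step 1: $Y$ bids her value.** Let her value be $v\ge200u$, and compare a bid $b<v$ with $v$. Fix all bids other than $x$ and $y$. They are at most $41u$.

If $b\le41u$, every set containing $Y$ has total at most $119u$, so $b$ earns at most $vF(119u)$. Suppose that $b$ can win at all, or that no small bidder is present. Then $v$ wins at a price of at most $199u$ whenever $x\le199u$. It earns at least $uF(199u)>vF(119u)$. In the remaining cases $b$ earns $0$. With positive probability no small bidder is present, so $v$ is strictly better.

If $b>41u$, raising to $v$ never changes her price. It adds profitable wins when her threshold lies in $(b,v)$. This has positive probability, by the density of $x$ on the event that no small bidder is present.

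**Step 2: each $W_i$ bids within $u/2$ of her value $v$.** Let $K=\max_{S\ni W_i}b(S\setminus\{W_i\})$. Let $L$ be the largest total of a feasible set containing neither $W_i$ nor $X$. Her threshold is $\max\{L,x\}-K$. Write $\Sigma_{-i}=\Sigma-w_i$. When $Y$ is present,

$$K\ge y+\Sigma_{-i}\ge200u,\qquad L-K\le\max\{1,\ z-\Sigma_{-i}\}.\tag{3}$$

The first bound comes from the set $\{Y,W_1,W_2,W_3\}$. For the second, take a set attaining $L$. If it contains $Z$, its total is at most $z+y$. If it contains a small bidder, we can replace that bidder by $W_i$. Otherwise we can add $W_i$ to it.

If $Y$ is present and $R\le9000u$, then $[K,K+v]$ lies in the exponential part of $F$. By Lemma 4.1,

$$\Pr[R>9000u]\le e^{-9000u}\,\mathbb Ee^R\le e^{2\mu-9000u}\le e^{-5000u}.$$

We treat the bidders in the order below, each case using the conclusion of the earlier ones. In each case (3) gives $L-K<v-1$ on the stated event $G$.

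1. For strong $W_1$, let $G$ be the event that $Y$ is present. Here $z<v-1$.
2. For $W_2$ and $W_3$, let $G$ be the event that $Y$ is present and $W_1$ is strong. Here $\Sigma_{-i}>40.5u>z$.
3. For weak $W_1$, let $G$ be the event that $Y$ is present. Here $\Sigma_{-i}>34u$, so $z-\Sigma_{-i}<7u-1$.

The bid $v-1$ therefore earns at least

$$J=\mathbb E[\mathbf 1_G\,F(K+v-1)]\ge\tfrac38qe^{100s}.$$

A bid $b\le v-u/2$ earns at most $v\,\mathbb EF(K+b)$. We have $\Pr[G]\ge3/8$. By independence, conditioning on $G$ makes $K$ stochastically larger. So $b$ earns at most

$$\tfrac83v\,\mathbb E[\mathbf 1_G\,F(K+b)]\le\tfrac83v\left(e^{1-s/2}J+e^{-5000u}\right)<J.$$

**Step 3: the exact bids.** The bids of the $W_i$ now lie in the disjoint intervals $(6.5u,7u]$, $(8.5u,11u]$, $(25.5u,26u]$ and $(40.5u,41u]$. Let $W_i$ raise a bid $b\in(v-u/2,v)$ to $v$.

By Lemma 3.1 she loses utility only if another winner bids in $[b,v]$. That winner must be $Z$, so the allocation is $\{Z,W_i\}$. Then $W_i$ has the highest bid of the three, and $b\le z$. This forces $i=2$, a low bid by $Z$, and $x=0$. The expected loss is thus $0$ for $W_1$ and $W_3$, and at most $26uq\lambda$ for $W_2$.

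With probability at least $1/3$, $Y$ is present and $R\le9000u$. Then $L-K<b$ by (3), because $\Sigma_{-i}+b>40.5u>z$. If also $x\in(K+b,K+v)$, the raise turns a loss into a win. The winning total exceeds $200u$, so $Z$ is not her partner, and her price is $x-K$. The density of $x$ in this range is at least $qe^{100s}/s$. Her expected gain is at least

$$\frac13\cdot\frac{qe^{100s}}s\cdot\frac{(v-b)^2}2\ \ge\ 26uq\,(v-b)^2 .$$

Comparing gain and loss proves the lemma. ∎

We can now describe the outcome. Let $t=\Sigma-\max_iw_i$, so that

$$t=\begin{cases}w_2+w_3\in[35u-1,\,37u]&\text{if $W_1$ is strong,}\\ 7u+w_3\in[16u,\,18u]&\text{if $W_1$ is weak.}\end{cases}$$

Note that $\Sigma>z$ and that each $w_i$ exceeds $1$. Without overflow, and whatever admissible bids $Z$ and the small bidders make, the allocation is one of four sets:

- $\{X\}$, with total $x$;
- $\{Y,W_1,W_2,W_3\}$, with total $y+\Sigma$, if $Y$ is present;
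- $Z$ together with the highest $W_i$, with total $b_Z+\Sigma-t$;
- the crowd $\mathcal C$, with total $\Sigma+R$.

Call the auction *quiet* if $x=0$ and $Y$ is absent. This has probability $q/2$. Bidder $Z$ can win only in a quiet auction. Her threshold there is $t+R$ without overflow, and lies in $[t,t+R]$ with overflow.

**Lemma 4.3.** *Let $\tau=\mathbb E[R\,\mathbf 1[R>u]]$. Then:*

*(a) some small bidder wins with probability at most $\lambda+\mu/u+\omega$;*

*(b) $\lambda\,\mathbb ER'\le2\tau/u+\omega$;*

*(c) $\mu\le6u$.*

*Proof.* If there is no overflow and the small bids sum to $r$, the crowd wins with probability

$$H(r)=\Pr[x\le\Sigma+r,\ \ y\le r,\ \ b_Z\le t+r].$$

This function is nondecreasing. Quiet auctions with $W_1$ strong give

$$H(r)\ge\tfrac38q\lambda\quad(r\ge0),\qquad H(r)\ge\tfrac38q\quad(r\ge5u).\tag{4}$$

We claim that almost surely,

$$\text{if there is no overflow and }R\le u,\text{ then }H(R)=\tfrac38q\lambda.\tag{5}$$

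Under these conditions the crowd wins exactly when the auction is quiet and $Z$ loses. A low bid loses when $W_1$ is strong, which accounts for $\frac38q\lambda$. Other losses have probability zero:

- A bid that loses with positive probability when $W_1$ is weak is at most $19u$. Bidder $Z$ would raise it to $25u$.
- A high bid that loses with positive probability when $W_1$ is strong is at most $38u$. She would raise it to $z$.

Each raise adds profitable wins and passes no bid of a possible partner. This proves (5). Part (a) follows by Markov's inequality.

Next, for $0\le b\le\min\{1,r\}$,

$$H(r)-H(r-b)\le b\left(\frac{H(r)}s+\frac{H(r)}u+\frac q{4u}\right).\tag{6}$$

Indeed, one of the three conditions defining $H$ must fail when $r$ drops to $r-b$. The first condition contributes at most $bH(r)/s$, by (1). The second contributes at most $bH(r)/u$, because $\Pr[r-b<y\le r]\le b/(2u)$ and $\Pr[y\le r]\ge1/2$.

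The third condition fails when $t+r-b<b_Z\le t+r$. This has probability at most $b/(2u)$, since $w_3$ is uniform. It also forces $\Sigma+r<100u$. So the other two conditions hold only in a quiet auction, an independent event of probability $q/2$. This proves (6).

No small bidder gains by always bidding $0$. We sum these conditions. By (4) and (5), the differences $H(R)-H(R-b_j)$ vanish when $R\le u$ and there is no overflow. Using (6) for $R>u$, we get

$$\mathbb E[R'H(R)]\le\mathbb E\sum_j\big(H(R)-H(R-b_j)\big)+\omega\le\mathbb E\Big[R\,\mathbf 1[R>u]\Big(\frac{2H(R)}s+\frac q{4u}\Big)\Big]+\omega.$$

When $R>u$ we have $R\le2R'$. So the term with $H(R)$ on the right is at most half of the left side, and

$$\mathbb E[R'H(R)]\le\frac q{2u}\,\tau+\omega.\tag{7}$$

Together with (4), this gives (b).

If $\mu>6u$, Chebyshev's inequality gives $R\ge5\mu/6$ with probability at least $1/2$. On that event $R'\ge\mu/2$ and $H(R)\ge3q/8$. The left side of (7) is then at least $3q\mu/32$. Since $\tau\le\mu$, this is impossible, which proves (c). ∎

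**Lemma 4.4.** *(a) If $\lambda>0$, then $\mu\ge3\epsilon/4$. (b) If $\lambda<1$, then $\mu\le15(\epsilon+\sqrt\lambda)+\omega$.*

*Proof.* Let $U(b)$ be the expected utility of $Z$ from bid $b$, given that the auction is quiet.

(a) A low bid $b$ wins only when $W_1$ is weak, and then pays at least $t$. So $U(b)\le\frac14(z-17u)$. The bid $z$ earns at least $z-t-R$ when $W_1$ is strong, and at least $z-26u-R$ when $W_1$ is weak. Hence

$$U(z)-U(b)\ge\tfrac34(z-36u)-\tfrac94u-\mu=\tfrac34\epsilon-\mu.\tag{8}$$

If $\lambda>0$, some low bid is a best response, and (a) follows.

(b) Raising a high bid to $z$ passes no bid of a possible partner. So if $\lambda<1$, then $z$ is a best response and $U(z)\ge U(25u)$.

Condition on small bids with no overflow and $R=r\le7u$. If $W_1$ is strong, the bid $25u$ loses and $z$ earns $(z-t-r)^+$. If $W_1$ is weak, both bids win almost surely, and $z$ pays $w_2-t-r$ more. By Lemma 4.2, the advantage of $z$ is at most $\epsilon+\sqrt\lambda+g(r)$, where

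$$g(r)=\tfrac34\,\mathbb E(13u-w_3-r)^+-\tfrac14(9u-r).$$

The function $g$ is convex, with $g(0)=0$ and $g(7u)=-u/2$. So $g(r)\le-r/14$ on $[0,7u]$.

If $R>7u$, the advantage is at most $40u$. Lemma 4.3(c) gives $R-\mu\ge R/7>u$, and so

$$40u+R/14\le6R\le42(R-\mu)^2/u.$$

Taking expectations and using $\operatorname{Var}R\le\mu$, we obtain

$$0\le U(z)-U(25u)\le\epsilon+\sqrt\lambda-\frac\mu{14}+\frac{42\mu}u+\omega.$$

For large $s$ this is (b). ∎

**Proof of Theorem 4.1.** Put $\hat\mu=\min\{\mu,1\}$. We first show that

$$\lambda\le4\hat\mu^2/u+\omega.\tag{9}$$

We may assume $\lambda>0$. Then $\mu\ge3\epsilon/4$, and each small bidder has $\mathbb Eb_j\le1/(2m^2)\le\mu/4$. So the small bidders can be split into two groups whose totals $R_1,R_2$ each have mean at least $\mu/4$.

The highest small bid comes from just one group, so

$$R'\ge\min\{R_1,R_2\}\ge\min\{R_1,1\}\min\{R_2,1\}.$$

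Also $\min\{R_i,1\}\ge1-\prod_j(1-b_j)$, with the product taken over group $i$. The right side has mean at least $1-e^{-\mu/4}\ge\hat\mu/5$. By independence,

$$\mathbb ER'\ge\hat\mu^2/25=\Omega(m^{-2}).\tag{10}$$

We claim that $\tau\le2\hat\mu^2\,\mathbb ER'$. For $\mu\ge1$ this holds because $R\le2R'$ when $R>u$. For $\mu<1$, consider the sum of $b_{j_1}b_{j_2}b_{j_3}b_{j_4}$ over ordered quadruples of distinct small bidders. Its mean is at most $\mu^4$. When $R\ge5$ it is at least $R(R-1)(R-2)(R-3)\ge24R$. So $\tau\le\mu^4/24$, and (10) gives the claim. Dividing Lemma 4.3(b) by $\mathbb ER'$ now proves (9).

By (9), $\lambda<1$ and $\sqrt\lambda\le2\mu/s+\omega$. Lemma 4.4(b) gives $\mu\le15\epsilon+30\mu/s+\omega$. Hence $\mu\le16\epsilon$ and $\lambda\le\epsilon^2$.

By Lemma 4.3(a), some small bidder wins with probability at most $1/m$. The small bidders thus contribute at most $1$ to the efficiency. The other winners never have total value above $10^4u$. Therefore

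$$\mathcal E\le10^4u+1.$$

Serving up to $m$ present small bidders shows that $\mathrm{OPT}\ge m/2-\omega$. This proves the lower bound for every equilibrium.

**Existence.** Let the small bidders bid $0$ and all others bid their values. Then $\mu=\lambda=0$. The comparisons in the proof of Lemma 4.2 apply to this profile and show that $Y$ and the $W_i$ play best responses. For $Z$, the bid $z$ is at least as good as any high bid, and it beats every low bid by (8).

A small bidder cannot win by deviating alone. A set that contains her together with $Y$ or $Z$ improves when she is replaced by a missing $W_i$. Any other set containing her has total at most $\Sigma+1<z+\Sigma-t$. So the profile is an equilibrium.

**Tightness.** Take any prior and any equilibrium. Let $T=b(\mathcal A)$ and $v_{\max}=\max_iv_i$. Since $\theta_i\le T$, the bid $(v_i/2,k_i)$ earns at least $\max\{0,v_i/2-T\}$. Summing the equilibrium conditions gives

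$$\mathcal E\ge\tfrac12\mathbb Ev_{\max}-\mathbb ET.$$

Nobody overbids, so $\mathbb ET\le\mathcal E$. Thus $\mathrm{OPT}\le m\,\mathbb Ev_{\max}\le4m\,\mathcal E$. ∎

**Contrasts with other auctions.** If all caps equal $m$, MPP is a GSP auction, and even its worst equilibrium loses only a constant factor [CKK+15]. In our instance only three bidders of positive value have a smaller cap, and their caps are $1$, $2$ and $4$. They suffice to make the best equilibrium lose a linear factor.

## 5 Revenue Analyses

Consider bidders of types $(3,1)$, $(1,2)$ and $(1,2)$. If losers bid their values, MPP and VCG both earn $2$. We now give the two losers a small chance of winning, so that incentives determine their bids.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is a prior with three independent bidders and two copies for which MPP has a unique equilibrium. Its expected revenue is at most $\eta$, while that of VCG is at least $2(1-\eta)$.*

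*Proof.* Bidders $1$ and $2$ have known type $(1,2)$. Bidder $X$ has cap $1$, and her value $x$ equals $3$ with probability $1-\eta$. The remaining probability consists of an atom of mass $\kappa=\eta/(1+2\eta)$ at $0$ and density $\kappa\eta$ on $[0,2]$. VCG charges $2$ when $x=3$, which gives its bound.

Suppose one of the first two bidders bids $b$ and her partner bids $y$. She wins when $x\le b+y$, and her threshold is $(x-y)^+$. If she is ranked second, her expected utility is $\kappa(1+\eta y+h(b))$. If she is ranked first, it is smaller by $\kappa\,d(y)$. Here

$$h(b)=\eta(b-b^2/2),\qquad d(y)=y+\tfrac32\eta y^2 .$$

She therefore maximizes

$$V(b)=h(b)-\mathbb E\big[d(y)\,\mathbf 1[y\text{ is ranked below }b]\big]$$

over $b\in[0,1]$. The function $h$ is strictly increasing on this interval. Fix an equilibrium.

*Both supports stay away from $0$.* We have $V(b)\ge h(b)-d(b)\Pr[0<y\le b]$. This is positive for small $b>0$, since $h(b)/d(b)\to\eta$. So the maximum of $V$ is positive. As $V\le h$, bids near $0$ are not best responses.

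*There are no atoms below $1$.* The two bidders cannot share an atom at a positive bid, since the one ranked first would bid slightly less. Suppose one of them has an atom at $r\in(0,1)$. Her partner then has no mass just above $r$, because a bid just below $r$ is better. So she can raise her own bid at no cost, which increases $V$. This is a contradiction. It follows that both payoff functions are continuous on $[0,1)$.

*There are no gaps.* Let $a$ be the least point of the two supports, so $0<a<1$. Suppose one bidder has no mass on an open interval $I\subseteq(a,1)$. Her partner's payoff is strictly increasing on $I$, so the partner has no mass there either. Let $r$ be the largest point of the two supports with $r\le\inf I$. By continuity, $r$ is a best response for one of them. But her payoff is strictly increasing on $[r,\sup I)$, a contradiction.

Both supports are therefore $[a,1]$, and both payoffs are constant on $[a,1)$. This forces both bid distributions to have density

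$$\phi(y)=\frac{h'(y)}{d(y)}=\frac{\eta(1-y)}{y+\frac32\eta y^2}$$

on $[a,1)$. Their masses at $1$ are then equal, and so both are zero.

The integral of $\phi$ diverges at $0$, so exactly one $a$ satisfies $\int_a^1\phi=1$. Against this distribution, $V$ is increasing on $[0,a]$ and constant on $[a,1]$. Hence the profile is an equilibrium, and it is the only one.

Since $d(y)\ge y$, each of the two bids has mean at most $\int_0^1\eta(1-y)\,dy=\eta/2$. If $X$ wins, she pays the sum of these bids. Otherwise the winners pay at most that sum. So the expected revenue is at most $\eta$. ∎

## 6 Concluding Remarks and Future Directions

The complete-information guarantees for MPP do not extend to independent private types, whichever equilibrium is selected. The loss in efficiency can be linear in the number of copies. The loss in revenue is unbounded already with two copies.

The equilibria exhibited in Example 4.1 and Theorem 5.1 satisfy the Bayesian form of the convention in [GKM12], namely that types who never win bid their values. The equilibrium exhibited for Theorem 4.1 does not, although the bound there covers every equilibrium of the instance.

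Our theorems concern exact equilibria with real-valued bids. It would be useful to have versions for approximate equilibria and discrete bids. The constant in Theorem 4.1 is very small, and we do not know the best constant or whether $O(m)$ bidders suffice. It also remains open how much of the loss can be recovered with reserve prices or a different rule for choosing the number of copies.
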